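# Exactly optimal stochastic gradient methods for isotropic quadratic models, with minimax consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods with adaptive stepsizes often evaluate one sample at several points and add momentum. We determine exactly how much such devices can gain when the samples are quadratics with a rotation-invariant law and the dimension tends to infinity. A method visits the samples a fixed number of times, in any order, and at each visit asks for values and gradients at a fixed number of points. For every order, and every limiting noise and nondegenerate limiting spectrum, we compute the smallest possible error and give a method that attains it.

Three consequences follow. First, in these models no method that visits each sample once improves on tuned stochastic gradient descent. Second, we obtain the exact dimension-free minimax error for strongly convex quadratic samples with a common minimizer, for any number of visits per sample. With one visit, the same value holds for general smooth strongly convex samples. Third, for Gaussian least squares with batch size proportional to the dimension, a method with one momentum vector per batch is optimal, and the cyclic order is the best of all orders. For overdetermined noiseless data split into at least two batches, its linear rate is strictly better than that of every method using random reshuffling or sampling with replacement.

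## 1 Introduction

Two devices are commonly added to stochastic gradient descent (SGD): momentum, and a stepsize that reacts to the observed curvature. Chung, Chung and Hoai [6] combine them in iterations such as

$$v^{k+1}=\gamma v^k+\nabla f_{\xi^k}(x^k),\qquad x^{k+1}=x^k-\lambda_kv^{k+1},$$

where $\lambda_k$ is adjusted by comparing $\nabla f_{\xi^k}(x^k)$ with $\nabla f_{\xi^k}(x^{k-1})$. This rule evaluates one sample twice. How much can any method gain by returning to a sample, and which stepsize and momentum collect the gain?

We consider the problem

$$\min_{x\in\mathbb R^d}\ \mathbb E[f_\xi(x)],$$

with minimizer $x^*$ and independent samples $f_1,\dots,f_n$. In a **visit**, a method chooses an index $i$ and $M$ points, and then receives the values and gradients of $f_i$ at these points. Its choices are arbitrary measurable functions of the earlier answers and a random seed. After $N$ visits it outputs $\hat x$. The list $i_1,\dots,i_N$ of visited indices is its **order**. There is no restriction on memory and no linear span assumption. The stochastic methods of [6] visit each sample once, with $M=2$.

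Our main result concerns quadratic samples with a rotation-invariant law, as $d\to\infty$ with $n,N,M$ fixed. Under the assumptions of Section 4.1, no method has squared error asymptotically below $1/\Phi_N$, where $\Phi_N$ is given by an explicit recursion depending on the order (Theorem 4.1). If each sample is visited at most $K$ times, then $K+1$ gradients per visit suffice to attain this error (Theorem 4.2). In the following three cases, one gradient per visit suffices.

1. **One visit per sample.** In every such model, with or without noise, SGD with explicit stepsizes is optimal (Theorem 5.1). Momentum and same-sample gradient differences cannot improve on it, even by a constant factor.

2. **Worst-case problems.** Suppose the samples are $L$-smooth, $\mu$-strongly convex quadratics with a common minimizer of norm at most $R$. With $n$ samples and $K$ visits each, in any order, the dimension-free minimax squared error is exactly
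$$R^2\,T_K\!\left(\frac{L+\mu}{L-\mu}\right)^{-2n},$$
where $T_K$ is the Chebyshev polynomial. For $K=1$ the samples need not be quadratic (Theorem 5.2).

3. **Gaussian least squares.** For standard Gaussian features and batch size proportional to $d$, we give the optimal method for every order and every level of label noise (Theorem 5.3). Without noise it is a heavy ball method whose momentum is measured from the point where *the same batch* was last used. The cyclic order is optimal at every horizon (Theorem 6.1).

Section 2 discusses earlier work. Section 3 studies the recursion, and Section 4 proves the main result. Section 5 derives the three methods, and Section 6 compares orders.

## 2 Related work

Malitsky and Mishchenko [14] analyze stepsizes computed from gradient differences, and [6] combines a rule of this kind with momentum. Ji and Lan [12] obtain accelerated rates with adaptive stepsizes and adaptive mini-batches. Classical momentum can fail to help SGD [13] or can diverge [2], while it can help when mini-batches are used [9]. These works study particular algorithms, as do the analysis of repeated steps on a batch in [1] and the high-dimensional dynamics in [10].

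Woodworth and Srebro [21] and Novoselov et al. [19] prove minimax bounds under interpolation that allow samples to be reused. These bounds concern orders of magnitude, and their stochastic terms come from the limited information in a sample. In the class of Theorem 5.2 a single sample determines $x^*$, so the obstacle is computational.

Much is known for a *single* matrix. The optimality of Krylov information goes back to Nemirovsky [17], and extremal spectral measures to Greenbaum [11]. Rotation invariance is used against adaptive randomized algorithms in [5, 7]. Pedregosa and Scieur [20] derive average-case optimal momentum from orthogonal polynomials. For Gaussian designs, approximate message passing (AMP) [8] is optimal among general first-order methods [4, 16], and [16] proves this by orthogonalization. We use these ideas. With one batch, our Algorithm 2 is AMP with a linear denoiser, and a streaming mini-batch form of AMP appears in [15].

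What we add is the exact optimum for several matrices visited in an arbitrary, possibly adaptive, order. The difficulty is that information from one sample changes the value of every later visit to the others.

## 3 Precision Sequence

This section contains the deterministic lemmas used in all later results.

Let $\nu$ be a probability measure and $\eta$ a finite measure, both compactly supported in $[0,\infty)$. They will describe the Hessians and the noise. Fix $K\ge1$ and suppose that the support of $\nu$ has more than $K$ points. Then

$$\Lambda_k=\max_{p\neq0,\ \deg p\le k}\frac{p(0)^2}{\int p^2d\nu}$$

is finite for $k\le K$. For a polynomial $p$, write $\partial p(z)=(p(z)-p(0))/z$.

For $j\le K$, let $\mathcal P_j$ be the space of tuples of polynomials $p=(p_1,\dots,p_j)$ with $\deg p_m\le j-m+1$. Given $w\in[0,\infty)^j$, define

$$\ell(p)=\sum_m w_mp_m(0),$$

$$\langle p,q\rangle_w=\sum_mw_m\int p_mq_m\,d\nu+\int\Big(\sum_mw_m\partial p_m\Big)\Big(\sum_mw_m\partial q_m\Big)d\eta,$$

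and

$$\Psi(w)=\max_{p\in\mathcal P_j}\big\{2\ell(p)-\|p\|_w^2\big\},\qquad G(w)=\Psi(w)-\sum_mw_m.$$

The objective is a concave quadratic bounded above by $\sum_mw_m\Lambda_{j-m+1}$, so the maximum is attained. It equals this bound when $\eta=0$. A tuple $p$ is a maximizer exactly when it *represents* $\ell$, meaning that $\langle p,q\rangle_w=\ell(q)$ for all $q\in\mathcal P_j$. In that case,

$$\Psi(w)=\ell(p)=\|p\|_w^2,\qquad \ell(q)^2\le\Psi(w)\|q\|_w^2\quad\forall q\in\mathcal P_j.\tag{1}$$

**Definition 3.1.** Fix $R>0$ and an order in which each index occurs at most $K$ times. Set $\Phi_0=R^{-2}$. At time $t$, let $t_1<\dots<t_j=t$ be the times so far at which sample $i_t$ has been visited, and set

$$w_1=\Phi_{t_1-1},\qquad w_m=\Phi_{t_m-1}-\Phi_{t_{m-1}}\ \ (m\ge2),\qquad \Phi_t=\Psi(w_1,\dots,w_j).\tag{2}$$

We call $\{\Phi_t\}$ the *precision sequence*. The weight $w_m$ is the precision gained elsewhere between two visits to the sample. Let $G_i(t)$ be the sum of the increments of $\Phi$ at the visits to sample $i$ up to time $t$.

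**Lemma 3.1.** *The sequence $\{\Phi_t\}$ is well defined and nondecreasing. In the notation of (2), with $i=i_t$,*

$$G_i(t)=G(w),\qquad w_1+\dots+w_m=\Phi_0+\sum_{i'\ne i}G_{i'}(t_m-1).\tag{3}$$

*Proof.* Append $p_j=1$ to a maximizer from the previous visit, or to the empty tuple if $j=1$. This gives $\Phi_t\ge\Phi_{t-1}$, so by induction all weights are nonnegative. The sum $w_1+\dots+w_m$ consists of $\Phi_0$ and the increments due to other samples before time $t_m$. Both identities follow. □

**Lemma 3.2.** *Let $w,w'\in[0,\infty)^j$ and $c\ge1$. If $w'_1+\dots+w'_m\le c(w_1+\dots+w_m)$ for every $m$, then $G(w')\le cG(w)$.*

*Proof.* The function $h(p)=2p(0)-1-\int p^2d\nu$ is concave and vanishes at $p=1$. We have

$$G(w)=\max_{p\in\mathcal P_j}\Big\{\sum_mw_mh(p_m)-\int\Big(\sum_mw_m\partial p_m\Big)^2d\eta\Big\}.$$

Since $c^2\ge c$, it follows that $G(cw)\le cG(w)$. We may therefore assume $c=1$.

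Let $F_m\ge F'_m$ be the partial sums of $w$ and $w'$, and let $p'$ be a maximizer for $w'$. Define $P(\tau)=p'_m$ for $\tau\in[F'_{m-1},F'_m)$, and $P(\tau)=1$ for $\tau\ge F'_j$. Let $p_m$ be the average of $P$ over $[F_{m-1},F_m)$, or $1$ if this interval is empty.

On that interval $\tau\ge F'_{m-1}$, so $p\in\mathcal P_j$. Moreover $\sum w_m\partial p_m=\sum w'_m\partial p'_m$, and Jensen's inequality gives $\sum w_mh(p_m)\ge\sum w'_mh(p'_m)$. □

The next lemma shows that, without noise, interleaving the samples is never better than using fresh samples in consecutive runs.

**Lemma 3.3.** *Let $\eta=0$, and let $\overline\Lambda_k$ be the maximum of $\Lambda_{k_1}\cdots\Lambda_{k_r}$ over positive integers with sum $k$, where $\overline\Lambda_0=1$. If sample $i$ is visited $N_i$ times, then*

$$\Phi_N\le\Phi_0\prod_i\overline\Lambda_{N_i}.$$

*Proof.* Fix a sample with visit times $t_m$. Put

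$$a_m=\Phi_{t_m-1},\quad b_m=\Phi_{t_m},\quad b_0=0,\quad q_m=\frac{b_{m-1}}{a_m}\in[0,1],\quad P_j=\prod_{m\le j}\frac{b_m}{a_m}.$$

The recursion reads $b_j=\sum_ma_m(1-q_m)\Lambda_{j-m+1}$. Also $P_j/b_j=(P_{m-1}/a_m)\,q_{m+1}\cdots q_j$ for each $m\le j$. Hence

$$P_j=\sum_{m=1}^j(1-q_m)q_{m+1}\cdots q_j\;P_{m-1}\Lambda_{j-m+1}.$$

The coefficients $(1-q_m)q_{m+1}\cdots q_j$ are nonnegative, and they sum to one because $q_1=0$. By induction, $P_j\le\overline\Lambda_j$. Multiplying over the samples finishes the proof. □

## 4 Optimal Method

### 4.1 Assumptions

For each dimension $d$, the samples have the form

$$f_i(x)=\tfrac12\langle x-x^*,H_i(x-x^*)\rangle+\langle\zeta_i,x-x^*\rangle+c_i,\qquad H_i\succeq0.$$

**Assumption 4.1.** *The point $x^*$ is uniform on the sphere of radius $R$. The triples $(H_i,\zeta_i,c_i)$ are i.i.d. and independent of $x^*$. For every orthogonal $Q$, their law is invariant under $(H,\zeta,c)\mapsto(QHQ^T,Q\zeta,c)$.*

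**Assumption 4.2.** *As $d\to\infty$, the norm $\|H_i\|$ is bounded in probability, and for every polynomial $p$,*

$$\frac1d\operatorname{tr}p(H_i)\to\int p\,d\nu,\qquad\langle\zeta_i,p(H_i)\zeta_i\rangle\to\int p\,d\eta\qquad\text{in probability}.$$

**Assumption 4.3.** *The numbers $n,N,M,K$ do not depend on $d$. Each sample is visited at most $K$ times, and the support of $\nu$ has more than $K$ points.*

The method may depend on $d$ and may know the law of the model. We write $o(1)$ for a quantity that tends to zero in probability as $d\to\infty$.

### 4.2 Lower Bound

**Lemma 4.1.** *After any number of visits, the following hold almost surely.*

*(a) Given the seed, the answers and $x^*$, the law of $(H_i,\zeta_i,c_i)$ is invariant under the orthogonal maps that fix $x^*$ and all points and gradients of the visits to $i$.*

*(b) Given the seed and the answers, the law of $x^*$ is invariant under the orthogonal maps that fix all points and gradients so far.*

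*Proof.* Let a compact group preserve the law of a random element $\omega$, and let $a$ be a measurable map with $a(Q\omega)=Qa(\omega)$. If $\pi(a,\cdot)$ is a regular conditional law of $\omega$ given $a$, so is the Haar average $\bar\pi(a,E)=\int\pi(Qa,QE)\,dQ$. This average satisfies $\bar\pi(Qa,QE)=\bar\pi(a,E)$. Thus the conditional law is invariant under the stabilizer of $a$. We apply this fact once per visit.

For (a), the samples remain conditionally independent, since each answer involves only one of them. So a visit to $i$ changes only the conditional law of sample $i$. The points of the visit are determined by the past. The answer is equivariant under the subgroup that also fixes these points: values are unchanged and gradients are multiplied by $Q$. After conditioning on the answer, the law is invariant under the elements of this subgroup that fix the new gradients.

For (b), let $Q$ act simultaneously on $x^*$ and on all triples. This replaces every $f_i$ by $f_i\circ Q^T$, and the same induction applies to the whole instance. □

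List the vectors $s_0,s_1,\dots$ as follows: first $s_0=x^*$, then for each visit its points followed by its gradients, and finally $\hat x$. Put

$$S_l=\operatorname{span}(s_0,\dots,s_l),\qquad V_l=\operatorname{span}(s_1,\dots,s_l),\qquad S_{-1}=\{0\}.$$

Let $e_l$ be the Gram–Schmidt vectors of this list. If $S_l=S_{l-1}$, we set $e_l=0$ and omit $l$ from sums.

While $x^*\notin V_l$, there is a unique linear functional $\varphi$ on $S_l$ that vanishes on $V_l$ and has $\varphi(x^*)=1$. These functionals extend one another, and

$$\frac1{\operatorname{dist}(x^*,V_l)^2}=\sum_{l'\le l}\varphi(e_{l'})^2.\tag{4}$$

Let $\Pi_t\in(0,\infty]$ be this inverse squared distance at the end of visit $t$, so that $\Pi_0=\Phi_0$. An index $l$ is *foreign* to sample $i$ unless $s_l$ is listed as a gradient of $f_i$.

**Lemma 4.2.** *(a) If $l,l'$ are foreign to $i$ and $e_l,e_{l'}\ne0$, then for every polynomial $p$,*

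$$\langle e_l,p(H_i)e_{l'}\rangle=\delta_{ll'}\int p\,d\nu+o(1),\qquad\langle e_l,p(H_i)\zeta_i\rangle=o(1).$$

*(b) Listing the points of a visit, or the output, multiplies $\operatorname{dist}(x^*,V_l)$ by $1-o(1)$.*

*Proof.* (a) Let $l'\le l$. Condition on the seed, $x^*$, and the answers received by the time $s_l$ is listed. All completed visits to $i$ have their points and gradients in $S_{l-1}$. By Lemma 4.1(a), we may apply to $(H_i,\zeta_i)$ an independent Haar orthogonal map fixing $S_{l-1}$. In the displayed expressions, this replaces $e_l$ by an independent uniform unit vector $e\in S_{l-1}^\perp$.

This subspace has bounded codimension. For a fixed vector $h$ and symmetric matrix $P$ of bounded norm, both $\langle e,h\rangle$ and $\langle e,Pe\rangle-d^{-1}\operatorname{tr}P$ therefore have second moment $O(1/d)$. Assumption 4.2 gives the claim.

(b) Let $V$ be the span of the earlier points and gradients. By Lemma 4.1(b), the component of $x^*$ in $V^\perp$, if nonzero, has a uniform direction given the seed and the answers. The new points add a subspace of $V^\perp$ of dimension at most $M$, determined by these data. It captures an expected fraction $O(1/d)$ of the squared length of that component. □

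Suppose that visit $t$ is the $j$th visit to sample $i$. Let $I_m$ be the set of foreign indices listed after the gradients of its $(m-1)$st visit and before those of its $m$th visit. The set $I_1$ starts at index $0$. Put

$$w'_m=\sum_{l\in I_m}\varphi(e_l)^2.$$

**Lemma 4.3.** *If $\Pi_{t-1}$ is bounded in probability, then $\Pi_t\le(1+o(1))\Psi(w')$.*

*Proof.* Write $H=H_i$, $\zeta=\zeta_i$ and $\varphi_l=\varphi(e_l)$. By Lemma 4.2(b), with probability tending to one, $\varphi$ is defined up to the last point of visit $t$. Moreover $\sum\varphi_l^2$ is bounded in probability.

For a family $p=(p_l)$ of polynomials indexed by $I_1\cup\dots\cup I_j$, define

$$Tp=\sum_lp_l(H)e_l-\Big(\sum_l\varphi_l\,\partial p_l\Big)(H)\zeta,\qquad\psi(p)=\sum_l\varphi_lp_l(0).$$

Multiplying all the polynomials by the variable $z$ gives

$$T(zp)=HTp-\psi(p)\zeta,\qquad\psi(zp)=0.\tag{5}$$

We claim that each vector $s_l$ listed up to the end of visit $t$ equals $Tp^l$ for some $p^l$ with $\psi(p^l)=\delta_{l0}$. The proof is by induction on $l$.

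- If $l$ is foreign, then $s_l$ is a linear combination of $e_l$ and earlier listed vectors. Represent $e_l$ by the polynomial $1$ in position $l$, and take the same combination. By linearity, $\psi(p^l)=\varphi(s_l)=\delta_{l0}$.
- Otherwise $s_l=H(s_{l'}-s_0)+\zeta$ for a point $s_{l'}$ of the same visit. Since $\psi(p^{l'}-p^0)=-1$, identity (5) shows that $p^l=z(p^{l'}-p^0)$ works.

Degrees grow only in the second case, and by at most one per visit. Hence for every $v$ in the span of the points and gradients of the first $t$ visits,

$$x^*-v=Tp,\qquad\psi(p)=1,\qquad\deg p_l\le j-m+1\quad(l\in I_m).$$

By Lemma 4.2(a) and Assumption 4.2,

$$\|Tp\|^2=(1+o(1))\Big[\sum_l\int p_l^2\,d\nu+\int\Big(\sum_l\varphi_l\partial p_l\Big)^2d\eta\Big].\tag{6}$$

This estimate is uniform in $p$. Indeed, by Assumption 4.3 the coefficients of $p_l$ are bounded by a constant times $(\int p_l^2d\nu)^{1/2}$, and the $\varphi_l$ are bounded in probability.

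Set $\bar p_m=(w'_m)^{-1}\sum_{l\in I_m}\varphi_lp_l$, or $\bar p_m=0$ if $w'_m=0$. Then $\bar p\in\mathcal P_j$ and $\sum_mw'_m\bar p_m(0)=1$. By the Cauchy–Schwarz inequality, the bracket in (6) is at least $\|\bar p\|_{w'}^2$. By (1), this is at least $1/\Psi(w')$. □

**Theorem 4.1.** *Under the assumptions of Section 4.1, every method satisfies $\Pi_t\le\Phi_t+o(1)$ for all $t\le N$, and*

$$\|\hat x-x^*\|^2\ge\frac1{\Phi_N}-o(1).$$

*Here $\{\Phi_t\}$ is the precision sequence of the order that the method actually uses.*

*Proof.* There are finitely many orders, so we may work on the event that a given one occurs. Let $G'_i(t)$ be the sum of $\varphi(e_l)^2$ over the gradients of $f_i$ received up to time $t$. We prove by induction that

$$G'_i(t)\le G_i(t)+o(1)\quad\forall i,\qquad\Pi_t=\Phi_0+\sum_iG'_i(t)+o(1).$$

This holds at $t=0$. Suppose it holds before time $t$, and let $i=i_t$. By Lemma 4.2(b), the points of visit $t$ contribute $o(1)$ to (4). Using (3), we obtain

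$$w'_1+\dots+w'_m=\Phi_0+\sum_{i'\ne i}G'_{i'}(t_m-1)+o(1)\le(1+o(1))(w_1+\dots+w_m).$$

Lemmas 4.3 and 3.2 now give

$$G'_i(t)=\Pi_t-\sum_mw'_m\le G(w')+o(1)\le G(w)+o(1)=G_i(t)+o(1).$$

The other samples' terms do not change, so the induction is complete and $\Pi_t\le\Phi_t+o(1)$. Finally, apply Lemma 4.2(b) to the output. □

### 4.3 Matching Method

A method cannot store $x^*$, but it can store a pair $y=(a,v)\in\mathbb R\times\mathbb R^d$ that stands for the vector $[y]=ax^*-v$. The linear map

$$Z_i(a,v)=\big(0,\ \nabla f_i(v)-(1-a)\nabla f_i(0)\big)$$

is computable from gradients and satisfies $[Z_iy]=H_i[y]-a\zeta_i$. Consequently, for every polynomial $p$,

$$[p(Z_i)y]=p(H_i)[y]-a\,(\partial p)(H_i)\zeta_i.\tag{7}$$

> **Algorithm 1** Optimal method for a given order
>
> **Initialization.** Set $y^0=(\Phi_0,0)$ and $x^0=0$.
>
> **for** $t=1,\dots,N$ **do**
> 1. Let $i=i_t$, let $t_1<\dots<t_j=t$ and $w$ be as in (2), and let $p$ attain $\Psi(w)$.
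> 2. Set $u_{i,j}=y^{t-1}-y^{t_{j-1}}$, omitting the second term if $j=1$.
> 3. Apply $Z_i$ to the stored pairs $Z_i^{j-m}u_{i,m}$, $m=1,\dots,j$, and store the results.
> 4. Set $y^t=\sum_mp_m(Z_i)u_{i,m}$, and let $x^t$ be its second component divided by $\Phi_t$.
>
> **end for**

Step 3 is one visit with at most $K+1$ points. No function values are used.

**Theorem 4.2.** *Under the assumptions of Section 4.1 with $M\ge K+1$, Algorithm 1 satisfies, for every order and every $t\le N$,*

$$\|x^t-x^*\|^2=\frac1{\Phi_t}+o(1).$$

*Proof.* By induction and (1), the first components of $u_{i,m}$ and $y^t$ are $w_m$ and $\ell(p)=\Phi_t$. Thus $[y^t]=\Phi_t(x^*-x^t)$. All queried points lie in the span of earlier gradients.

Let $P_t$ be the orthogonal projection onto the span of the gradients of the first $t$ visits. Define

$$\rho_t=\Pi_t(x^*-P_tx^*)=\sum_l\varphi(e_l)e_l,$$

where the sum runs to the end of visit $t$. We prove by induction that $\Pi_t=\Phi_t+o(1)$ and $\|[y^t]-\rho_t\|=o(1)$. Both hold exactly at $t=0$.

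By the induction hypothesis, $[u_{i,m}]$ is within $o(1)$ of $\sum_{l\in I_m}\varphi(e_l)e_l$, and this vector has squared norm $w_m+o(1)$. Identity (7), Lemma 4.2(a) and Assumption 4.2 give

$$\|[y^t]\|^2=\|p\|_w^2+o(1)=\Phi_t+o(1).$$

This is the asserted error. Since $x^t$ lies in the range of $P_t$,

$$\frac1{\Phi_t}+o(1)=\frac1{\Pi_t}+\|x^t-P_tx^*\|^2.$$

Theorem 4.1 then forces $\Pi_t=\Phi_t+o(1)$ and $\|x^t-P_tx^*\|=o(1)$, which completes the induction. □

## 5 Stochastic Algorithms

### 5.1 Stochastic Gradient Method

Write $m_k=\int z^kd\nu$, and let $\bar\eta$ be the total mass of $\eta$. This is the limit of $\|\nabla f_i(x^*)\|^2$.

**Theorem 5.1.** *Suppose that the assumptions of Section 4.1 hold with $K=1$. Set $D_0=R^2$ and*

$$\lambda_t=\frac{m_1D_{t-1}}{m_2D_{t-1}+\bar\eta},\qquad D_t=(1-m_1\lambda_t)D_{t-1}.$$

*For every fixed $M$, every method has $\|\hat x-x^*\|^2\ge D_N-o(1)$. The iteration $x^t=x^{t-1}-\lambda_t\nabla f_t(x^{t-1})$, started at $0$, has squared error $D_N+o(1)$.*

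*Proof.* Every visit has $j=1$ and $w_1=\Phi_{t-1}$. By (1), $1/\Psi(w)$ is the minimum of $\|p\|_w^2/\ell(p)^2$. Normalizing $p(z)=1-\lambda z$ gives

$$\frac1{\Phi_t}=\min_\lambda\Big\{\frac{1-2m_1\lambda+m_2\lambda^2}{\Phi_{t-1}}+\bar\eta\lambda^2\Big\}.$$

By induction the minimizer is $\lambda_t$, and $1/\Phi_t=D_t$. In Algorithm 1, $y^t$ is then a multiple of $(1-\lambda_tZ_t)y^{t-1}$, which is the stated SGD step. Theorems 4.1 and 4.2 apply. □

In these models, the gradient differences used in [6] may help to find a stepsize when the parameters are unknown. They cannot improve on the stepsizes above.

### 5.2 Stochastic Accelerated Method

Fix $0<\mu<L$, put $\kappa=L/\mu$, and define $\theta>0$ by $\cosh\theta=(\kappa+1)/(\kappa-1)$. We need the value of every $\Lambda_k$ for the classical extremal measure of degree $K$.

**Lemma 5.1.** *There is a probability measure $\nu$ on $K+1$ points of $[\mu,L]$ such that*

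$$\Lambda_k=\frac{\cosh(K\theta)\cosh(k\theta)}{\cosh((K-k)\theta)}\qquad(0\le k\le K).$$

*For this measure, $\overline\Lambda_k\le\min\{\cosh^2(K\theta),\,e^{kK\theta^2}\}$ for $k\le K$.*

*Proof.* Put $c=\cosh\theta$. For $k\ge1$, let $\omega_k$ be the law of $\cos(\pi J/k)$, where $J$ is uniform on $\{0,\dots,2k-1\}$. Then $\int T_r\,d\omega_k$ equals $1$ if $2k$ divides $r$, and $0$ otherwise. The Poisson kernel expansion

$$\frac{\sinh\theta}{c-x}=1+2\sum_{r\ge1}e^{-r\theta}T_r(x)$$

therefore gives

$$C_k:=\int\frac{d\omega_k(x)}{c-x}=\frac{\coth(k\theta)}{\sinh\theta}.$$

Let $\nu$ be the image of $d\omega_K(x)/(C_K(c-x))$ under $z=(L-\mu)(c-x)/2$. The point $z=0$ corresponds to $x=c$.

Let $1\le k\le K$, $\deg p\le k$ and $p(c)=1$. Then $(p^2-1)/(c-x)$ is a polynomial of degree less than $2k$, on which $\omega_k$ and $\omega_K$ agree. Thus

$$\int\frac{p^2\,d\omega_K}{c-x}=C_K-C_k+\int\frac{p^2\,d\omega_k}{c-x}.$$

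Write $p=T_k/T_k(c)+(c-x)q$ with $\deg q<k$. Since $\int T_kq\,d\omega_k=0$, the last integral is smallest at $q=0$. Its value is then $C_k/\cosh^2(k\theta)$, because $T_k^2=1$ on the support of $\omega_k$. Dividing by $C_K$, we find

$$1/\Lambda_k=1-\tanh(K\theta)\tanh(k\theta),$$

which is the stated formula.

Use this formula to extend $h(k)=\log\Lambda_k$ to real $k\in[0,K]$. Then

$$h(0)=0,\qquad h(k)+h(K-k)=h(K),\qquad h'(k)=\theta\tanh(k\theta)+\theta\tanh((K-k)\theta).$$

Hence $0\le h'\le K\theta^2$, which gives $\overline\Lambda_k\le e^{kK\theta^2}$. Also $h$ is convex on $[0,K/2]$. Let $k_1+\dots+k_r\le K$ and consider two cases.

- If all parts are at most $K/2$, convexity gives $h(k_l)\le(k_l/K)h(K)$ for each $l$.
- If, say, $k_1>K/2$, convexity and monotonicity give $\sum_{l\ge2}h(k_l)\le h(K-k_1)$.

In both cases $\sum_lh(k_l)\le h(K)=\log\cosh^2(K\theta)$. □

Let $\mathcal F$ be the class of distributions of $L$-smooth, $\mu$-strongly convex functions with a common minimizer $x^*$, where $\|x^*\|\le R$. Let $\mathcal Q\subset\mathcal F$ consist of the distributions supported on quadratics. The *minimax error* of a class is

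$$\sup_d\ \inf_{\text{methods}}\ \sup_{\text{distributions}}\ \mathbb E\|\hat x-x^*\|^2.$$

**Theorem 5.2.** *Fix any $M\ge1$, and consider methods that visit each sample at most $K$ times.*

*(a) With $n$ samples, the minimax error of $\mathcal Q$ is exactly $R^2\cosh(K\theta)^{-2n}$.*

*(b) With $n$ samples and $K=1$, the minimax error of $\mathcal F$ is exactly $R^2\left(\frac{\kappa-1}{\kappa+1}\right)^{2n}$. It is attained by SGD with stepsize $2/(L+\mu)$.*

*(c) With $N$ visits in total and any number of samples, the minimax errors of both classes are at least $R^2\exp(-4NK/(\kappa-1))$.*

*Proof.* Take $\nu$ from Lemma 5.1, $\zeta_i=0$, $c_i=0$ and $H_i=U_iDU_i^T$. Here the $U_i$ are independent Haar orthogonal matrices, and $D$ is diagonal with entries in the support of $\nu$, in proportions converging to $\nu$. For each fixed $x^*$, this distribution belongs to $\mathcal Q$.

Apply Theorem 4.1 and Lemmas 3.3 and 5.1, and bound the worst $x^*$ from below by the average over $x^*$. This gives all the lower bounds. For (c), we also use $\theta\le2\sinh(\theta/2)=2/\sqrt{\kappa-1}$.

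For the upper bound in (a), start at $0$ and take $K$ consecutive gradient steps on each sample. As stepsizes, use the reciprocals of the roots of $z\mapsto T_K((L+\mu-2z)/(L-\mu))$. Each sample multiplies the distance to $x^*$ by at most $1/\cosh(K\theta)$.

For (b), a gradient step of size $2/(L+\mu)$ on any $L$-smooth, $\mu$-strongly convex function multiplies the distance to its minimizer by at most $(\kappa-1)/(\kappa+1)$ [18, Theorem 2.1.15]. □

The optimal method in (a) carries nothing from one sample to the next except the current point.

### 5.3 Stochastic Momentum Method

We now consider least squares with $n$ batches of size $B$:

$$f_i(x)=\frac1{2B}\|A_i(x-x^*)-\sigma\varepsilon_i\|^2,\qquad \frac Bd\to\beta\in(0,\infty).\tag{8}$$

The entries of $A_i\in\mathbb R^{B\times d}$ and $\varepsilon_i\in\mathbb R^B$ are independent standard Gaussians. The point $x^*$ is independent of them and uniform on the sphere of radius $R$.

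Here $H_i=A_i^TA_i/B$ and $\zeta_i=-\sigma A_i^T\varepsilon_i/B$. The norm of $H_i$ is bounded in probability, and its spectral moments converge to those of the Marchenko–Pastur law $\nu$ [3]. For this law, $z\,d\nu(z)$ is the semicircle probability law with mean $1+1/\beta$ and variance $1/\beta$.

Given $A_i$, the Gaussian quadratic form $\langle\zeta_i,p(H_i)\zeta_i\rangle$ has mean $\sigma^2B^{-1}\operatorname{tr}(H_ip(H_i))$ and variance $o(1)$. The assumptions of Section 4.1 therefore hold for every $K$, with $d\eta=(\sigma^2/\beta)z\,d\nu$.

> **Algorithm 2** Stochastic gradient method with momentum per batch
>
> **Initialization.** Set $x^0=0$ and $\Phi_0=R^{-2}$. Set $G_i=0$ and $v_i=r_i=0$ for all $i$.
>
> **for** $t=1,\dots,N$, with $i=i_t$, **do**
> 1. $v_i\leftarrow\nabla f_i(x^{t-1})+\dfrac{G_i}{\beta\Phi_{t-1}}\,v_i$
> 2. $r_i\leftarrow x^{t-1}-v_i$ and $G_i\leftarrow\dfrac{\beta\Phi_{t-1}}{1+\sigma^2\Phi_{t-1}}$
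> 3. $\Phi_t=\Phi_0+\sum_kG_k$ and $x^t=\Phi_t^{-1}\sum_kG_kr_k$
>
> **end for**

**Lemma 5.2.** *For these measures there is a linear map $\Gamma$ on polynomials that raises degrees by exactly one and has the following properties. Acting componentwise, for all weights $w$, all tuples $p,q$ and every tuple $c$ of constants,*

$$\ell(\Gamma p)=\ell(p),\qquad\langle c,\Gamma p\rangle_w=0,\qquad\beta\langle\Gamma p,\Gamma q\rangle_w=\langle p,q\rangle_w+\sigma^2\ell(p)\ell(q),\tag{9}$$

$$z(c+\Gamma p)=(I-\Gamma)(c+\Gamma p-p/\beta).\tag{10}$$

*Proof.* Set $W_{-1}=0$, $W_0=1$ and $W_{k+1}=(1+1/\beta-z)W_k-W_{k-1}/\beta$. These are rescaled Chebyshev polynomials of the second kind, so $\int W_kW_l\,z\,d\nu=\beta^{-k}\delta_{kl}$.

Put $Q_k=W_k-W_{k-1}/\beta$. The recurrence says that $zW_k=Q_k-Q_{k+1}$, and hence

$$Q_k=1-z\sum_{r<k}W_r.$$

In particular $Q_k(0)=1$, and $\int Q_k\,d\nu=0$ for $k\ge1$. For $l\le k$, substituting this expression for $Q_l$ and using the orthogonality of the $W_r$ gives

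$$\int Q_kQ_l\,d\nu=\beta^{-k}\delta_{kl},\qquad\int\partial Q_k\,\partial Q_l\,d\eta=\sigma^2\sum_{r=1}^{l}\beta^{-r}.$$

Define $\Gamma Q_k=Q_{k+1}$. The formulas above prove (9) for tuples with one entry $Q_k$ and all other entries zero, and linearity gives the general case. Identity (10) follows from $zQ_0=Q_0-Q_1$ and

$$zQ_k=(Q_k-Q_{k+1})-(Q_{k-1}-Q_k)/\beta\qquad(k\ge1).\qquad\square$$

**Theorem 5.3.** *In model (8), fix $n,N,M$ and let $d\to\infty$. For every order, the precision sequence is the one computed by Algorithm 2. That is,*

$$\Phi_t=\Phi_0+\sum_{i\text{ visited by time }t}g(\Phi_{\tau_i(t)-1}),\qquad g(\Phi)=\frac{\beta\Phi}{1+\sigma^2\Phi},\tag{11}$$

*where $\tau_i(t)$ is the last visit to $i$ up to time $t$. Algorithm 2 has squared error $1/\Phi_N+o(1)$. Every method using this order has squared error at least $1/\Phi_N-o(1)$.*

*Proof.* We solve (2), and then show that Algorithms 1 and 2 have the same iterates.

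Fix a sample $i$ with visit times $t_j$, and pad tuples with zeros. Let $\mathbf 1_j$ be the tuple whose first $j$ entries are $1$. Starting from $a_0=0$ and $q^0=0$, define

$$a_j=\frac\beta{1+\sigma^2\Phi_{t_j-1}},\qquad q^j=\mathbf 1_j+a_{j-1}\Gamma q^{j-1},\qquad p^j=\mathbf 1_j+a_j\Gamma q^j.$$

We show by induction that $p^j$ represents $\ell$ on $\mathcal P_j$. Write $t=t_j$.

Let $\mathcal P_j^-$ be the space of $j$-tuples with $\deg p_m\le j-m$. It is the orthogonal sum of $\mathcal P_{j-1}$ and the constants in position $j$. The tuple $q^j$ is $p^{j-1}$ with a $1$ appended. So $q^j$ represents $\ell$ on $\mathcal P_j^-$, and $\ell(q^j)=\Phi_{t-1}$.

For $q\in\mathcal P_j^-$, the identities (9) give

$$\langle p^j,\Gamma q\rangle_w=\frac{a_j}\beta(1+\sigma^2\Phi_{t-1})\ell(q)=\ell(\Gamma q).$$

Also $\langle p^j,c\rangle_w=\ell(c)$ for constant $j$-tuples $c$. These two kinds of tuples span $\mathcal P_j$, which completes the induction. By (1) and (3),

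$$G_i(t)=\ell(p^j)-\ell(\mathbf 1_j)=a_j\Phi_{t-1}=g(\Phi_{t-1}).$$

This proves (11).

Now run Algorithm 1 with the maximizers $p^j$, and write $\widetilde Tp=[\sum_mp_m(Z_i)u_{i,m}]$. Then

$$\widetilde Tq^j=[y^{t-1}]=\Phi_{t-1}(x^*-x^{t-1}),\qquad\widetilde T(zq^j)=-\Phi_{t-1}\nabla f_i(x^{t-1}).$$

By (10),

$$zq^j=(I-\Gamma)q^j-\frac{a_{j-1}}\beta(I-\Gamma)q^{j-1}.$$

Therefore $v^j=-\widetilde T(I-\Gamma)q^j/\Phi_{t-1}$ satisfies

$$v^j=\nabla f_i(x^{t-1})+\frac{G_i(t-1)}{\beta\Phi_{t-1}}v^{j-1},$$

which is step 1 of Algorithm 2. Moreover,

$$a_j\widetilde T\Gamma q^j=G_i(t)\big(x^*-(x^{t-1}-v^j)\big)=G_i(t)(x^*-r_i).$$

The increment $[y^t]-[y^{t-1}]=\widetilde T(p^j-q^j)$ is the change in this vector since the previous visit to $i$. Summing over time gives

$$\Phi_t(x^*-x^t)=\Phi_0x^*+\sum_kG_k(t)(x^*-r_k),$$

which is step 3. Theorems 4.1 and 4.2 finish the proof. □

When $\sigma=0$, a visit increases $G_iv_i$ by $\beta\Phi_{t-1}\nabla f_i(x^{t-1})$. Algorithm 2 then becomes

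$$x^t=x^{t-1}-\frac{\beta\Phi_{t-1}}{\Phi_t}\nabla f_{i_t}(x^{t-1})+\frac{\beta\Phi_{\tau-1}}{\Phi_t}\big(x^{t-1}-x^{\tau-1}\big).\tag{12}$$

Here $\tau$ is the previous visit to the same batch, and the last term is absent at a first visit. With one batch, this is the heavy ball method of [20]. With $n$ batches in cyclic order, the momentum is the displacement over one whole epoch.

## 6 Comparison of Orders

Since (11) is exact, orders can be compared without simulation. An *epoch* consists of $n$ visits. The cyclic order repeats one permutation, random reshuffling draws a new uniform permutation in each epoch, and sampling with replacement draws independent uniform indices. The number $\alpha=n\beta$ is the limiting ratio of observations to unknowns.

**Theorem 6.1.** *Consider model (8), with $d\to\infty$ for each fixed number of visits.*

*(a) For all $\sigma\ge0$ and $N$, the cyclic order maximizes $\Phi_N$. Hence cyclic Algorithm 2 is optimal among all methods, including those that choose their order adaptively.*

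*(b) Let $\sigma=0$ and $\alpha>1$, and let $\rho>1$ solve $\beta\sum_{r=1}^n\rho^{-r}=1$. Put*

$$A_{\rm cyc}=\rho^n,\qquad A_{\rm rr}=\frac1\alpha+\Big(1-\frac1\alpha\Big)(1+\beta)^n,\qquad A_{\rm wr}=\Big(1+\frac{\alpha-1}n\Big)^n.$$

*After $E$ epochs, the limiting squared error of cyclic (12) is $\Theta(R^2A_{\rm cyc}^{-E})$, with constants depending only on $n$ and $\beta$. Every method using random reshuffling satisfies*

$$\liminf_{d\to\infty}\mathbb E\|\hat x-x^*\|^2\ge(1-1/\alpha)R^2A_{\rm rr}^{-E}.$$

*The same bound holds with $A_{\rm wr}$ for sampling with replacement. For $n\ge2$, we have $A_{\rm cyc}>A_{\rm rr}>A_{\rm wr}$.*

*Proof.* (a) The last visit times in (11) are distinct, and both $g$ and $\Phi_t$ are nondecreasing. Thus

$$\Phi_t\le\Phi_0+\sum_{r=1}^{\min(n,t)}g(\Phi_{t-r}),$$

with equality for the cyclic order. Induction on $t$ proves the first claim, and Theorem 4.1 gives the second.

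(b) Put $Y_t=\Phi_t+\Phi_0/(\alpha-1)$. For the cyclic order and $t\ge n$, we have $Y_t=\beta\sum_{r=1}^nY_{t-r}$. So $Y_t/\rho^t$ is a convex combination of its previous $n$ values, and $\Phi_t=\Theta(\Phi_0\rho^t)$.

For any order, $\Phi_t=(1+\beta)\Phi_{t-1}-G_{i_t}(t-1)$ and $\sum_iG_i(t)=\Phi_t-\Phi_0$. With replacement, this gives

$$\mathbb EY_t=\Big(1+\frac{\alpha-1}n\Big)\mathbb EY_{t-1}.$$

Under reshuffling, consider an epoch that starts after time $s$. Each index $i_t$ in this epoch is uniform given the order up to time $s$, and $G_{i_t}(t-1)=G_{i_t}(s)$. Hence

$$\mathbb EY_t=(1+\beta)\mathbb EY_{t-1}-\frac1n\mathbb EY_s.$$

Iterating gives $\mathbb EY_{s+n}=A_{\rm rr}\,\mathbb EY_s$. Both lower bounds follow from Theorem 4.1, the inequality $\mathbb E[1/\Phi_N]\ge1/\mathbb EY_N$, and $1/Y_0=(1-1/\alpha)R^2$.

Let $n\ge2$. Strict convexity of $x^n$ gives $A_{\rm rr}>A_{\rm wr}$. The definition of $\rho$ implies $\rho^t=(1+\beta)\rho^{t-1}-\beta\rho^{t-n-1}$, and so

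$$A_{\rm cyc}=(1+\beta)^n-\sum_{r=1}^n\beta\rho^{r-n-1}(1+\beta)^{n-r}.$$

The weights $\beta\rho^{r-n-1}$ sum to one and strictly increase in $r$, while $(1+\beta)^{n-r}$ strictly decreases. Replacing the weights by $1/n$ therefore strictly increases the sum, and it turns the right-hand side into $A_{\rm rr}$. □

The table evaluates these factors at $\alpha=2$. The first column is attained. The other two bound the factor per epoch by which any method can reduce the expected squared error.

| Batches | $A_{\rm cyc}$ | $A_{\rm rr}$ | $A_{\rm wr}$ |
|---|---|---|---|
| $n=1$ | 2 | 2 | 2 |
| $n=2$ | 2.62 | 2.50 | 2.25 |
| $n\to\infty$ | 4.92 | 4.19 | 2.72 |

## 7 Conclusion

For high-dimensional isotropic quadratic models, one recursion gives the smallest error of any first-order method for every order of the data. With one visit per sample, tuned SGD is already optimal. On Gaussian least squares, momentum becomes useful when a batch returns, and the optimal momentum belongs to that batch. The same recursion yields exact minimax errors under interpolation.

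The optimal methods use the parameters of the model, and the limit is taken with a fixed number of visits. Two cases remain open here: anisotropic models, and the exact minimax error for nonquadratic samples with $K\ge2$, for which Theorem 5.2 gives only a lower bound.
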